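# How large must a plateau be? Cure fractions under copula based dependent censoring

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider right censored data in which the survival time $T$ and the censoring time $C$ are linked by a copula, and we ask when a plateau of the Kaplan–Meier curve shows that some individuals are cured. The margins are continuous, $C$ has unbounded support, and they are otherwise arbitrary. Let $N_n$ be the number of observations beyond the last uncensored one in a sample of size $n$. For the Gumbel copula with Kendall's tau $\tau_K\in(0,1)$, we prove that there is a cure fraction if and only if $N_n/n^{\tau_K}\to\infty$ almost surely. We also obtain necessary and sufficient criteria for the Joe, Gaussian and Frank copulas, and for the Clayton copula and its three rotations. For a known Gumbel, Joe or Clayton(180) copula, we show that the copula-graphic estimator of the cure fraction is always consistent, and that a second threshold for $N_n$ decides whether a positive cure fraction can be estimated locally uniformly at the root-$n$ rate. In the Gumbel case this threshold is $n^{(1+\tau_K)/2}$. With standard margins, positive dependence can produce a plateau of polynomial size when nobody is cured, and negative Gaussian dependence can drive the Kaplan–Meier curve to zero despite a cure fraction.

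## 1 Introduction

In a survival study, follow-up often ends before the event of interest has occurred, and the event time is then *censored*. When the reason for leaving the study is related to the prognosis, one speaks of *dependent censoring*. Tsiatis [17] showed that the data cannot, without further assumptions, distinguish this situation from independent censoring. Zheng and Klein [18] proved that the margins are identified once the copula of the survival and censoring times is given, and they introduced the *copula-graphic estimator*. Rivest and Wells [13] found a closed form for this estimator when the survival copula is Archimedean. Czado and Van Keilegom [1] showed that parametric margins can identify the copula parameter as well.

A second complication is that some individuals may be *cured*, meaning that they will never experience the event. The customary evidence for cure is a Kaplan–Meier curve ending in a *plateau* that carries many censored observations. Under independent censoring this diagnostic has a well developed theory. Maller and Zhou [11] studied the probability that the largest observation is censored, including an almost sure version of that question. Maller and Resnick [8] and Maller et al. [9] analysed the observations beyond the largest uncensored time. We refer to Maller et al. [10] for a survey.

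Less is known when the two complications occur together. Li et al. [7] estimate the cure fraction under a known Archimedean copula. Delhelle and Van Keilegom [3] identify both the cure fraction and the dependence, assuming parametric margins and bounded survival times for the uncured. Delhelle et al. [2] add covariates and allow certain unbounded parametric distributions. In the last two papers the existence of a cure fraction is an assumption. For the breast cancer data in [3], it is supported by the large number of censored observations on the plateau, and the selected model is then a Joe copula with Kendall's tau $0.62$. But dependence of this kind makes late events rare by itself, because individuals with late censoring times tend to have late survival times too. Stupfler [15] found a related degeneracy of the censoring probability in the tail.

This leads us to ask how many observations a plateau must carry before it implies cure, when censoring is dependent. To our knowledge the question has not been considered. We answer it asymptotically, with a necessary and sufficient condition for each copula used in [3] and for the unrotated Clayton copula. We only require continuous margins and a censoring time with unbounded support. No parametric form, cure threshold or domain of attraction is assumed. The model is described in Section 2 and the criteria are given in Section 3. Section 4 shows, for three tail dependent families, that the same count governs how accurately the cure fraction can be estimated. Section 5 illustrates the results on standard margins, and Section 6 discusses their limits. All proofs are in the Appendix.

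## 2 The model

We observe independent copies $(Y_i,\Delta_i)$, $i\ge1$, of $Y=\min(T,C)$ and $\Delta=I(T\le C)$. As in [3], we write
$$F_T(t)=pF_U(t),\qquad P(T\le t,\,C\le c)=\mathcal C\{F_T(t),F_C(c)\},$$
where $U$ is the survival time of the uncured and $q=1-p$ is the cure fraction. We allow $p\in(0,1]$, so that $p=1$ means no cure. Throughout, $F_U$ and $F_C$ are arbitrary continuous, proper distribution functions on $(0,\infty)$, with $F_C(t)<1$ for all $t$. Survival functions are denoted by $S$.

It is convenient to use the survival copula $K(a,b)=a+b-1+\mathcal C(1-a,1-b)$, with subscripts for partial derivatives. We assume that $K_{12}$ is positive and continuous on $(0,1)^2$, and that $K_1$ and $K_2$ are continuous on $(0,1)\times[0,1]$ and $[0,1]\times(0,1)$, respectively. Then $S_Y=K(S_T,S_C)$, and
$$P(Y\in dt,\Delta=1)=K_1(S_T,S_C)\,dF_T,\qquad P(Y\in dt,\Delta=0)=K_2(S_T,S_C)\,dF_C. \tag{2.1}$$

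All the following families satisfy these assumptions. An Archimedean copula has the form $\mathcal C(u,v)=\varphi^{-1}\{\varphi(u)+\varphi(v)\}$, and we use these generators:

| Copula | $\varphi(u)$ | Range |
|---|---|---|
| Gumbel | $(-\log u)^\theta$ | $\theta>1$ |
| Joe | $-\log\{1-(1-u)^\theta\}$ | $\theta>1$ |
| Frank | $-\log\{(e^{-\theta u}-1)/(e^{-\theta}-1)\}$ | $\theta\ne0$ |
| Clayton | $u^{-\theta}-1$ | $\theta>0$ |

If $\mathcal C_0$ is the Clayton copula, then Clayton(90), Clayton(180) and Clayton(270) are, in this order, $v-\mathcal C_0(1-u,v)$, $u+v-1+\mathcal C_0(1-u,1-v)$ and $u-\mathcal C_0(u,1-v)$. For the Gaussian copula, $\theta\in(-1,1)$ is the correlation.

The *size of the plateau* is
$$N_n=\#\{i\le n:\ Y_i>Y_j\ \text{for all } j\le n \text{ with }\Delta_j=1\}.$$
The variable $W=S_Y(Y)$ is uniform on $(0,1)$, and (2.1) gives, for $g\ge0$,
$$E\{\Delta g(W)\}=\int G_g(S_T,S_C)\,dF_T,\qquad G_g(a,b)=g\{K(a,b)\}K_1(a,b). \tag{2.2}$$

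By Tsiatis's construction, the data have the law of an independently censored sample whose lifetime has cumulative hazard $E\{\Delta I(Y\le t)/W\}$. For such a sample the Kaplan–Meier estimator is uniformly strongly consistent up to the right endpoint of $Y$ (Stute and Wang [16]). Its final value therefore converges almost surely to the *apparent cure fraction*
$$q_{KM}=\exp\{-E(\Delta/W)\}.$$

We write $f\lesssim g$ if $f/g$ is bounded on the stated range, and $f\asymp g$ if also $g\lesssim f$.

## 3 Identifiability of cure

We first give high-level conditions under which cure is equivalent to a moment condition on the observations (Theorem 3.1). We then verify them for the copulas above (Theorem 3.2), and translate the moment condition into a statement about the plateau (Theorem 3.3). A *gauge* is a continuous function $g:(0,1]\to(0,\infty)$.

**Theorem 3.1 (Cure conditions).** *Let $\mathcal G$ be a set of gauges. Assume that for each compact interval $I\subset(0,1)$ there is a $g\in\mathcal G$ with*
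$$\sup\{G_g(a,b):\ a\in I,\ 0<b<1\}<\infty. \tag{3.1}$$
*Assume also that for each $g\in\mathcal G$ there are $c>0$ and $a_0\in(0,1)$ with*
$$G_g(a,b)\ge \frac{c}{a\log(1/a)}\qquad\text{for } 0<a<a_0,\ 0<b<1. \tag{3.2}$$
*Then, whatever the margins, $p<1$ if and only if $E\{\Delta g(W)\}<\infty$ for some $g\in\mathcal G$.*

**Theorem 3.2 (Gauges).** *Conditions (3.1) and (3.2) hold in the following cases.*

*(a) The independence, Frank, Clayton, Clayton(90) and Clayton(270) copulas, with the single gauge $w^{-1}$.*

*(b) The Gumbel, Joe and Clayton(180) copulas, with the single gauge $w^{-d}$, where $d$ is given in Table 1. More generally, one can take $d=\theta>1$ for any Archimedean copula whose generator is twice continuously differentiable on $(0,1)$, with $\varphi(0)=\infty$, $\varphi'(1-)=0$ and $\varphi''(1-x)\asymp x^{\theta-2}$ on $(0,x_0]$ for every $x_0<1$.*

*(c) The Gaussian copula with $\theta>0$, with the gauges $g_M(w)=w^{-d}\exp\{-M\sqrt{\log(1/w)}\}$, $M\ge0$, where $d=1/(1-\theta^2)$.*

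*(d) The Gaussian copula with $\theta<0$, with the single gauge $w^{-1}\{\log(e/w)\}^{-1/2}$.*

For the Frank and Clayton(180) copulas, $K$ is itself Archimedean, and the resulting moment criterion can also be read from the formula of Rivest and Wells [13]. That formula does not apply to the other dependent copulas listed here.

In cases (b) and (c) we call $\kappa=1-1/d$ the *critical exponent* of the copula.

| Copula | $d$ | $\kappa$ |
|---|---|---|
| Gumbel | $\theta$ | $\tau_K$ |
| Joe | $\theta$ | $1-1/\theta$ |
| Clayton(180) | $\theta+1$ | $2\tau_K/(1+\tau_K)$ |
| Gaussian, $\theta>0$ | $1/(1-\theta^2)$ | $\theta^2=\sin^2(\pi\tau_K/2)$ |

*Table 1: Critical exponents, with $\tau_K$ denoting Kendall's tau of the copula.*

We can now state the main result.

**Theorem 3.3 (Size of the plateau).** *In the four cases of Theorem 3.2, respectively, the following statements hold almost surely, whatever the margins.*

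*(a) If $p<1$, then $N_n\to\infty$. If $p=1$, then $N_n=0$ infinitely often.*

*(b) If $p<1$, then $N_n/n^\kappa\to\infty$. If $p=1$, then $\liminf_n N_n/n^\kappa=0$.*

*(c) The quantity*
$$\liminf_{n\to\infty}\frac{\log(1+N_n)-\theta^2\log n}{\sqrt{\log n}}$$
*is greater than $-\infty$ if $p<1$, and equals $-\infty$ if $p=1$.*

*(d) Let $\Delta^{[k]}$ be the censoring indicator of the $k$-th upper record of $Y_1,Y_2,\dots$ Then $\sum_k\Delta^{[k]}/\sqrt k$ converges if $p<1$ and diverges if $p=1$.*

In case (a) the usual reading of the Kaplan–Meier curve remains valid, however strong the dependence: $q_{KM}>0$ if and only if $q>0$. In cases (b) and (c) a positive limit is not enough, and the plateau must grow at a specific polynomial rate. In case (d) the criterion is weaker than $q_{KM}>0$.

In practice the dependence parameter is unknown, and one would like to know how much dependence is needed to explain a plateau away. Define
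$$\beta=\sup\{r:\ E(\Delta W^{-r})<\infty\}\in[1,\infty],\qquad \gamma=1-1/\beta .$$
Both depend only on the law of the observations.

**Corollary 3.4 (Tipping point).** *Consider any law of $(Y,\Delta)$ with $Y$ positive and continuous and $P(\Delta=1)>0$. Then*
$$\liminf_{n\to\infty}\frac{\log(1+N_n)}{\log n}=\gamma\quad\text{almost surely.} \tag{3.3}$$
*Suppose also that $Y$ has unbounded support and $q_{KM}>0$. Then every copula in cases (b) and (c) generates this law for suitable margins. Any such model has $p<1$ if $\kappa<\gamma$, and $p=1$ if $\kappa>\gamma$.*

In the Gumbel family, for instance, all values of Kendall's tau in $(0,1)$ fit such a law exactly. Those below $\gamma$ imply cure, and those above $\gamma$ exclude it. In particular, assuming that there is a cure fraction forces $\tau_K\le\gamma$, even with unspecified margins.

## 4 Estimation of the cure fraction

In this section the copula is a known Gumbel, Joe or Clayton(180) copula. We use the copula-graphic estimator of Zheng and Klein [18], run up to the last observation.

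Let $Y_{(1)}<\dots<Y_{(n)}$ be the ordered sample, with indicators $\Delta_{(i)}$, and start from $\hat a_0=\hat b_0=1$. At step $i$, put $\hat b_i=\hat b_{i-1}$ if $\Delta_{(i)}=1$, and $\hat a_i=\hat a_{i-1}$ otherwise. Determine the other coordinate from
$$K(\hat a_i,\hat b_i)=1-i/n .$$
The estimator of the incidence is $\hat p_n=1-\hat a_n$. It has no tuning parameter.

To discuss optimality, fix $F_C$ and the copula, and let $\mathcal F$ be the set of all $\tilde F_T$ with $1/2\le d\tilde F_T/dF_T\le1$. Write $\tilde p$ and $\tilde P$ for the corresponding incidence and law. We call the rate $n^{-s}$ *attainable* if some estimators $p_n$ satisfy
$$\lim_{M\to\infty}\limsup_{n\to\infty}\ \sup_{\tilde F_T\in\mathcal F}\tilde P\big(|p_n-\tilde p|>Mn^{-s}\big)=0 .$$
These estimators may use knowledge of $F_C$ and of $\mathcal F$. In the next theorem, $N_n$ and $\gamma$ refer to the model with margin $F_T$.

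**Theorem 4.1 (Estimation).** *Let the copula be a known Gumbel, Joe or Clayton(180) copula.*

*(a) For all margins and all $p\in(0,1]$, $\hat p_n\to p$ in probability.*

*(b) Let $p<1$. The rate $n^{-1/2}$ is attainable if and only if $N_n/n^{(1+\kappa)/2}\to\infty$ almost surely. In that case $\hat p_n$ attains it.*

*(c) Let $p<1$, $0<s<1/2$ and $s^*=(\gamma-\kappa)/(1-\kappa)$. If $s<s^*$, then $\hat p_n$ attains the rate $n^{-s}$. If $s>s^*$, then no estimator does.*

There are thus two thresholds for the plateau: $n^\kappa$ for the existence of a cure fraction, and $n^{(1+\kappa)/2}$ for its estimation at the parametric rate. The second is equivalent to $E(\Delta W^{-2d})<\infty$. Under independence, with $d=1$, this moment condition reduces to the familiar requirement $\int dF_T/S_C<\infty$ from the theory of the Kaplan–Meier estimator on the whole line (Gill [4]). Since the lower bounds hold with $F_C$ known, a parametric model for the censoring time cannot improve these rates.

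## 5 Illustration on standard margins

The next result shows that the differences from independent censoring already occur for everyday distributions.

**Proposition 5.1 (False and hidden cure).** *In (a) and (b), suppose that $p=1$, that $T$ has unbounded support, and that $\log S_T(t)/\log S_C(t)\to\lambda$ as $t\to\infty$.*

*(a) For the copulas of Theorem 3.2(b) and $\lambda<1$, we have $\beta=d-(d-1)\lambda$.*

*(b) For the Gaussian copula with $\theta>0$ and $\lambda<\theta^2$, we have $\beta=1+(\theta-\sqrt\lambda)^2/(1-\theta^2)$.*

*(c) For the Gaussian copula with $\theta<0$ and $p<1$, we have $q_{KM}=0$ if and only if $E\sqrt{-\log S_C(U)}=\infty$.*

In (a) and (b) we have $\beta>1$. Hence $q_{KM}>0$ and $N_n\ge n^{\gamma-o(1)}$ with $\gamma>0$, although nobody is cured. For Weibull margins, $\lambda=0$ as soon as $C$ has the larger shape parameter. Then $\gamma=\kappa$, so this model without cure reaches the critical exponent. Part (c) gives the opposite error. If $U$ is log-logistic with shape $\alpha$ and $C$ is Weibull with shape at least $2\alpha$, the final value of the Kaplan–Meier curve tends to zero, whatever the cure fraction.

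The model selected in [3] for the Veridex breast cancer data has a Joe copula with $\tau_K=0.62$, that is $\theta\approx4.1$. The two thresholds are then about $n^{0.76}$ and $n^{0.88}$. The fitted log-normal margins have log-scale standard deviations $1.00$ for $U$ and $0.27$ for $C$. If we keep these values, remove the truncation of $U$ and set $p=1$, then $\lambda=0.27^2$ and $\gamma\approx0.74$. The fitted dependence is therefore strong enough to generate a large plateau on its own. This asymptotic calculation does not show that the plateau in those data is spurious.

## 6 Discussion and future research

For the copulas considered here, the existence of a cure fraction can be read asymptotically from the ranks of the uncensored observations. For three of the families, these ranks also determine the attainable precision.

There are two main limitations. First, the criteria are almost sure statements, and they do not provide a test of given level at a fixed sample size. Second, we assumed, as in [3], that $C$ has unbounded support. If $C$ has a finite endpoint $\omega$ with $F_T(\omega)>0$, mapping $[0,\omega)$ onto $[0,\infty)$ shows that the results hold with $p$ replaced by $F_T(\omega)$. They then detect individuals who outlive the follow-up, who need not be cured.

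It would be useful to have finite sample versions under shape constraints on $F_U$. Extensions of Theorem 4.1 to the Gaussian copula, to an estimated copula parameter and to covariates are also left open.

## Appendix: Proofs

**Proof of Theorem 3.1.** Both conditions extend to $b=1$ by continuity. Suppose $q>0$. Choose $t_0$ with $S_T(t_0)<1$, and take $g$ from (3.1) for $I=[q,S_T(t_0)]$. The part of (2.2) over $t>t_0$ is then finite. The rest is finite because $W\ge S_Y(t_0)>0$ when $Y\le t_0$.

If $q=0$, then $S_T$ maps $dF_T$ to Lebesgue measure on $(0,1)$. For every $g\in\mathcal G$, (2.2) and (3.2) give $E\{\Delta g(W)\}\ge c\int_0^{a_0}\{a\log(1/a)\}^{-1}da=\infty$. $\square$

**Proof of Theorem 3.2(a) and (b).** Put $d=1$ in case (a). We show that, for every $a_0<1$,
$$K_1(a,b)\asymp\{K(a,b)/a\}^d\qquad\text{on }(0,a_0]\times(0,1). \tag{A.1}$$
This gives $G_g\asymp a^{-d}$, and hence both conditions.

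The Clayton density $(1+\theta)(uv)^{-\theta-1}(u^{-\theta}+v^{-\theta}-1)^{-2-1/\theta}$ is $\asymp v^\theta$ for $u\ge1-a_0$. On the range in (A.1) we therefore have $K_{12}(a,b)\asymp k(b)$, with $k(b)=(1-b)^\theta$ for Clayton and $k(b)=b^\theta$ for Clayton(270). The same holds with $k=1$ for the Frank and independence copulas. Integration gives $K_1\asymp\int_0^bk\asymp K/a$.

For Clayton(90), put $z=\mathcal C_0(a,1-b)/a\in(0,1)$. Then $K/a=1-z$ and $K_1=1-z^{\theta+1}$, so $1\le aK_1/K\le\theta+1$. For Clayton(180), $K=\mathcal C_0$ and $K_1=(K/a)^{\theta+1}$. In this case we also have $K\asymp\min(a,b)$.

For the Archimedean copulas in (b), put $\psi(x)=\varphi(1-x)$. The Gumbel and Joe copulas have $\psi(x)=\{-\log(1-x)\}^\theta$ and $\psi(x)=-\log(1-x^\theta)$, which satisfy the stated condition. That condition gives $\psi'(x)\asymp x^{\theta-1}$ and $\psi(x)\asymp x^\theta$ away from $1$. With $z=\psi^{-1}\{\psi(a)+\psi(b)\}$,
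$$K=a+b-z,\qquad K_1=\frac{\psi'(z)-\psi'(a)}{\psi'(z)} .$$
If $b\le a\le a_0$, then $\psi(a)\le\psi(z)\le2\psi(a)$. So $z$ stays away from $1$, and $z\asymp a$. It follows that $b^\theta\asymp\psi(z)-\psi(a)\asymp a^{\theta-1}(z-a)$, and hence
$$K_1\asymp(z-a)/a\asymp(b/a)^\theta .$$
If $b>a$, then $K_1(a,a)\le K_1(a,b)\le1$, so $K_1\asymp1$. Integrating in the first argument gives $K\gtrsim\min(a,b)$, while $K\le\min(a,b)$ for any copula. This proves (A.1). $\square$

**Proof of Theorem 3.2(c) and (d).** Let $\Phi$ be the standard normal distribution function and $\bar\Phi=1-\Phi$. Write $a=\bar\Phi(x)$, $b=\bar\Phi(y)$, $\sigma^2=1-\theta^2$ and $\ell=-\log K$. Then
$$K_1=\bar\Phi\Big(\frac{y-\theta x}{\sigma}\Big),\qquad K=\int_x^\infty f_y(u)\,du,\qquad f_y(x)=\Phi'(x)\,\bar\Phi\Big(\frac{y-\theta x}{\sigma}\Big).$$
Since $K\le\min(a,b)$, we have $\ell\ge\max(x_+,y_+)^2/2$. We use the standard facts that $\mu=\Phi'/\bar\Phi$ satisfies $0<\mu'<1$ and $u_+\le\mu(u)\le1+u_+$. In particular, $f_y$ is log-concave.

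*Case $\theta>0$, condition (3.1).* Here $ab\le K\le b$. So for $a\in I$ and $y\to\infty$ we have $\ell=y^2/2+O(\log y)$, and
$$\log G_{g_M}\le d\ell-M\sqrt\ell-d(y-\theta x)^2/2\le c_1y-My/\sqrt2,$$
where $c_1$ does not depend on $M$. Take $M\ge\sqrt2c_1$. For $y$ bounded above, $K$ is bounded away from zero, so $G_{g_M}$ is bounded there too.

*Case $\theta>0$, condition (3.2).* Fix $M$ and let $x\ge x_0$, with $x_0$ large. We show that $aG_{g_M}\gtrsim1$.

Suppose first that $x\ge\theta y$. If $y\le0$, then $aK_1\ge K/2$. If $y>0$, log-concavity makes $f_y(x)/K$ nondecreasing in $x$. Together with the monotonicity of $\mu$, this gives
$$\frac{f_y(x)}{K}\ge\frac{\Phi'(\theta y)\bar\Phi(\sigma y)}{\bar\Phi(y)}\ge\frac{\Phi'(\theta y)\Phi'(\sigma y)}{\Phi'(y)}=\frac1{\sqrt{2\pi}} .$$
In both cases $aK_1\gtrsim K/x\gtrsim K/\sqrt\ell$. Hence $aG_{g_M}\gtrsim\ell^{-1/2}\exp\{(d-1)\ell-M\sqrt\ell\}\gtrsim1$.

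Suppose next that $x<\theta y$. The function $d\ell-M\sqrt\ell$ is increasing for large $\ell$, so $g_M(K)\ge\exp(dy^2/2-My)$. Moreover,
$$aK_1\gtrsim y^{-2}\exp\{-d(x^2-2\theta xy+y^2)/2\},\qquad 2\theta xy-x^2\ge\theta x_0y .$$
Thus $aG_{g_M}\gtrsim y^{-2}\exp\{(d\theta x_0/2-M)y\}$, which is bounded away from zero when $d\theta x_0>2M$.

*Case $\theta<0$.* Fix any real $x_1$ and let $x\ge x_1$. The function
$$D(x)=-(\log f_y)'(x)=x+\frac{|\theta|}{\sigma}\,\mu\Big(\frac{y+|\theta|x}{\sigma}\Big)$$
satisfies $D(x)\ge x_1$ and $1\le D'\le\sigma^{-2}$. Therefore
$$\int_0^\infty e^{-D(x)v-v^2/(2\sigma^2)}dv\le\frac{K}{f_y(x)}\le\int_0^\infty e^{-D(x)v-v^2/2}dv .$$
Using the bounds on $\mu$, we obtain
$$f_y(x)/K\asymp1+D(x)_+\asymp1+x_++y_+ . \tag{A.2}$$
Integrating the bivariate normal density over $[x_+,x_++1]\times[y_+,y_++1]$ gives $\ell\lesssim(1+x_++y_+)^2$. So the right side of (A.2) is $\asymp\sqrt{1+\ell}$, which means that $G_g\asymp1/\Phi'(x)$. Both conditions follow, since $\Phi'(x)\asymp a\sqrt{\log(1/a)}$ as $a\to0$. $\square$

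The next lemma involves no copula. It only requires that $Y$ be continuous and $P(\Delta=1)>0$.

**Lemma A.1.** *Let $g$ be a gauge that is decreasing near zero and regularly varying there with index $-r<-1$. For large $n$, define $w_n\to0$ by $g(w_n)=n$. If $E\{\Delta g(W)\}<\infty$, then $N_n/(nw_n)\to\infty$ almost surely. Otherwise $\liminf_nN_n/(nw_n)=0$ almost surely.*

**Proof.** Let $W_i=S_Y(Y_i)$ and $M_n=\min\{W_i:i\le n,\ \Delta_i=1\}$, so that $N_n=\#\{i\le n:W_i<M_n\}$. Fix $c>0$. Since $nw_n=n^{1-1/r+o(1)}$, Chernoff's bound and the Borel–Cantelli lemma give
$$\#\{i\le n:W_i<cw_n\}/(nw_n)\to c\quad\text{almost surely.}$$
Also, $g(cw_n)\sim c^{-r}n$.

If the expectation is finite, then $\max_{i\le n}\Delta_ig(W_i)=o(n)$ almost surely. Hence $M_n>cw_n$ eventually, and $\liminf N_n/(nw_n)\ge c$.

If it is infinite, the second Borel–Cantelli lemma shows that $\Delta_ng(W_n)>2c^{-r}n$ infinitely often. Hence $M_n<cw_n$ infinitely often, and $\liminf N_n/(nw_n)\le c$. In both cases $c$ is arbitrary. $\square$

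**Proof of Theorem 3.3.** Part (b) follows from Theorems 3.1 and 3.2 and Lemma A.1, with $nw_n=n^\kappa$. Part (c) follows in the same way, because for the gauge $g_M$,
$$\log(nw_n)=\theta^2\log n-Md^{-3/2}\sqrt{\log n}+O(1).$$

For the other parts, let $m(w)=P(\Delta=1\mid W=w)$. Since $-\log W$ is standard exponential, its successive records $\Gamma_k$ form a unit rate Poisson process. Given this process, the marks $\Delta^{[k]}$ are independent with means $m(e^{-\Gamma_k})$. By Campbell's theorem (Kingman [5], Section 3.2), for bounded $f\ge0$ the series $\sum_k\Delta^{[k]}f(\Gamma_k)$ is almost surely finite or almost surely infinite according as
$$\int_0^\infty f(\ell)\,m(e^{-\ell})\,d\ell=E\{\Delta f(-\log W)/W\}$$
is finite or infinite. Taking $f(\ell)=(1+\ell)^{-1/2}$ and using $\Gamma_k/k\to1$ proves (d). Taking $f=1$ proves the second half of (a), since $N_n=0$ at every uncensored record.

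For the first half of (a), fix $k$. Let $E_n$ be the event that $\Delta_n=1$ and at most $k$ earlier observations exceed $Y_n$. Then
$$\sum_nP(E_n)=\sum_{j=0}^kE\Big\{\Delta\sum_{n>j}\binom{n-1}{j}W^j(1-W)^{n-1-j}\Big\}=(k+1)E(\Delta/W)<\infty .$$
The largest uncensored time changes infinitely often, and by Borel–Cantelli $N_n>k$ at all but finitely many of these changes. Between changes $N_n$ does not decrease. So $N_n>k$ eventually. $\square$

**Proof of Corollary 3.4.** Lemma A.1 with $g(w)=w^{-r}$, $r>1$, gives (3.3). If $\kappa<\gamma$, then $E(\Delta W^{-d})<\infty$, so $p<1$. If $\kappa>\gamma$, every gauge in question is $\gtrsim w^{-r}$ for $\beta<r<d$, so $p=1$.

It remains to construct the margins, which we do by a population version of the recursion in [18]. Let $m$ be as in the previous proof. Choose $\{0,1\}$-valued step functions $m_j$ having the same integral as $m$ over each interval $((i-1)/j,i/j]$. Start from $(1,1)$ and let $w$ decrease from $1$. Maintain $K\{a_j(w),b_j(w)\}=w$ by lowering the first coordinate where $m_j=1$ and the second where $m_j=0$. Then
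$$\int_w^1K_1(a_j,b_j)\,da_j=\int_w^1m_j,\qquad\int_w^1K_2(a_j,b_j)\,db_j=\int_w^1(1-m_j). \tag{A.3}$$

By Helly's theorem, a subsequence converges pointwise on $(0,1]$ to nondecreasing functions $a,b$ with $K\{a(w),b(w)\}=w$. They are continuous, because $K$ is strictly increasing in each argument on $(0,1]^2$. The convergence is therefore uniform on each $[w,1]$. We may pass to the limit in (A.3). Indeed, $K_1$ is continuous where its first argument lies in $[w,1-\varepsilon]$, and the remaining part of the first integral is at most $\varepsilon$. The same argument applies to $K_2$. By (2.1), the margins $S_T=a\circ S_Y$ and $S_C=b\circ S_Y$ generate the given law. They satisfy $S_C\ge S_Y>0$ and $p\ge P(\Delta=1)>0$.

Finally, we check that $C$ is proper. Since $E(1/W)=\infty$ and $q_{KM}>0$, we have $E\{(1-\Delta)/W\}=\infty$. In particular $b(w_0)<1$ for some $w_0>0$. Suppose that $b(0+)>0$. The copula is symmetric and its gauges are $\gtrsim1/w$, so (3.1) shows that $K_2/K$ is bounded along the path for $w<w_0$. This makes $E\{(1-\Delta)/W\}$ finite, a contradiction. $\square$

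For Theorem 4.1 we need further bounds. The second of them controls the cross-ratio $KK_{12}/(K_1K_2)$ of Oakes [12].

**Lemma A.2.** *The Gumbel, Joe and Clayton(180) copulas satisfy the following.*

*(i) $K_1(a,b)$ is nonincreasing in $a$, and $K(a,b)\ge ab$.*

*(ii) $K_{12}/(K_1K_2)\le c_0/\{K(1-K)\}$ on $(0,1)^2$, for some constant $c_0$.*

*(iii) For $a$ in a compact interval $I\subset(0,1)$ and $0<b\le\min I$, we have $K\asymp b$, $K_1\asymp b^d$, $|K_{11}|\lesssim K_1$ and $K_{12}/K_2\lesssim b^{d-1}$.*

*(iv) $\int_0^1da/K_1(a,b)<\infty$ for each $b\in(0,1)$.*

**Proof.** The second claim in (i) follows from the first by concavity, and it gives $K\asymp b$ in (iii). The last claim in (iii) follows from (ii) and the first two claims in (iii).

For Clayton(180), we have $K_1=\{1+a^\theta(b^{-\theta}-1)\}^{-d/\theta}\ge b^d$, $K_{12}=dK_1K_2/K$ and $|K_{11}|\le dK_1/a$. These give the remaining claims.

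For the other two copulas, put $s=\psi(a)$, $t=\psi(b)$ and $h=-(\varphi^{-1})'$. For Gumbel and Joe, respectively,
$$\theta h(s)=s^{1/\theta-1}e^{-s^{1/\theta}}\qquad\text{and}\qquad\theta h(s)=(1-e^{-s})^{1/\theta-1}e^{-s}.$$
The corresponding functions $\eta=-h'/h$ are $\kappa/s+s^{1/\theta-1}/\theta$ and $1+\kappa/(e^s-1)$. Both are smooth, positive and decreasing, so $h$ is convex. We have
$$K_1=1-\frac{h(s+t)}{h(s)}=1-\exp\Big(-\int_s^{s+t}\eta\Big),\qquad K_{12}=\frac{-h'(s+t)}{h(s)h(t)} .$$
This proves (i). On the range in (iii), $s$ and $s+t$ stay in a compact subset of $(0,\infty)$. Hence $K_1\asymp t\asymp b^\theta$ and $|K_{11}|\lesssim\eta(s)-\eta(s+t)\lesssim t$. For fixed $b$, we have $1/K_1\le1+1/\{t\eta(s+t)\}\lesssim1+\psi(a)$, which is integrable. This proves (iv).

For (ii) we may assume $b\le a$, by symmetry. Convexity gives $h(s)-h(s+t)\ge-th'(s+t)$, so
$$\frac{K_{12}}{K_1}\le\frac1{th(t)}=\frac{\psi'(b)}{\psi(b)}\le\frac{\theta}{b(1-b)}\le\frac{2\theta}{K(1-K)} .$$
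The last step uses $K\le b$ and $1-K\le2(1-b)$. Finally, $K_2(a,b)\ge K_2(b,b)=1-h(2t)/h(t)\ge1-2^{-\kappa}$. $\square$

**Proof of Theorem 4.1.**

*Step 1: comparison with a weighted sum.* For $0<w<a<1$, put $J(a,w)=K_1(a,b)$, where $b$ solves $K(a,b)=w$. Put $J(a,w)=1$ for $w\ge a$. By Lemma A.2, $J$ is nonincreasing in $a$, and
$$0\le\partial_w\log J(a,w)\le c_0/\{w(1-w)\}\qquad(w\ne a). \tag{A.4}$$
Let $A_i=S_T(Y_{(i)})$, $A_0=1$ and $I_i=[1-i/n,\,1-(i-1)/n]$. Define
$$D_i=\int_{I_i}\frac{dw}{J(A_i,w)}\quad\text{if }1\le i<n\text{ and }\Delta_{(i)}=1,\qquad D_i=0\quad\text{otherwise}.$$

At an uncensored step, as $w$ decreases through $I_i$, the solution $a$ of $K(a,\hat b_i)=w$ moves from $\hat a_{i-1}$ to $\hat a_i$ at speed $1/J(a,w)$. This speed is at least $1/J(A_i,w)$ when $a\ge A_i$, and at most $1/J(A_i,w)$ when $a\le A_i$. Hence
$$\min(A_i,\hat a_{i-1})-D_i\le\hat a_i\le\max(A_i,\hat a_{i-1}-D_i).$$
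These inequalities are trivial at censored steps. The only possible exception is the left one when $i=n$ and $\Delta_{(n)}=1$. With the same exception, iteration gives
$$\min_{0\le j\le n}\Big(A_j-\sum_{i\ge j}D_i\Big)\le\hat a_n\le\max_{0\le j\le n}\Big(A_j-\sum_{i>j}D_i\Big).$$
Therefore, if $q=0$ or $\Delta_{(n)}=0$,
$$|\hat p_n-p|\le\sup_{t\ge0}\Big|\sum_{i=1}^nD_iI(Y_{(i)}>t)-\{S_T(t)-q\}\Big| . \tag{A.5}$$
If $q>0$, the excluded event is negligible, since by Theorems 3.1 and 3.2
$$P(\Delta_{(n)}=1)=E\{n\Delta(1-W)^{n-1}\}\lesssim n^{1-d}E(\Delta W^{-d})\to0. \tag{A.6}$$

*Step 2: consistency.* Let $Z=\Delta/K_1\{S_T(Y),S_C(Y)\}$, with $Z=0$ if $\Delta=0$. By (2.1), $E\{ZI(Y>t)\}=S_T(t)-q$. Let $Z_{(i)}$ and $W_{(i)}$ be the values attached to $Y_{(i)}$. The right side of (A.5) is at most $R_n+R_n'$, where
$$R_n=\sup_t\Big|\frac1n\sum_iZ_iI(Y_i>t)-E\{ZI(Y>t)\}\Big|,\qquad R_n'=\sum_i\Big|D_i-\frac{Z_{(i)}}n\Big| .$$
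Since $EZ\le1$, the Glivenko–Cantelli argument gives $R_n\to0$ almost surely. For $1<r\le2$, symmetrisation and Doob's $L^2$ inequality give
$$ER_n\le\frac4nE\Big(\sum_iZ_i^2\Big)^{1/2}\le4n^{1/r-1}(EZ^r)^{1/r}. \tag{A.7}$$

For $L\ge1$, let $\Omega_L$ be the event that $W_{(i)}\le L(n-i+1)/n$ and $1-W_{(i)}\ge i/(Ln)$ for all $i$. By the linear bounds for uniform order statistics (Shorack and Wellner [14], Chapter 10), $P(\Omega_L)\to1$ as $L\to\infty$, uniformly in $n$.

On $\Omega_L$, for $i<n$ and $w\in I_i$, the odds of $W_{(i)}$ are at most $2L^2$ times the odds of $w$. By (A.4), the ratio $J(A_i,W_{(i)})/J(A_i,w)$ is then at most $(2L^2)^{c_0}$. Put $v_i=W_{(i)}(1-W_{(i)})$. If $|w-W_{(i)}|\le v_i/2$, (A.4) also bounds the absolute logarithm of this ratio by $2c_0|w-W_{(i)}|/v_i$. So, on $\Omega_L$ and for some $c_L\ge1$,
$$\Big|D_i-\frac{Z_{(i)}}n\Big|\le c_L\frac{Z_{(i)}}n\min\Big\{1,\frac{|1-i/n-W_{(i)}|+1/n}{v_i}\Big\}.$$
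This also holds for $i=n$, where the minimum equals one.

Given one observation $(Y,\Delta)$, the number of larger observations is binomial with parameters $n-1$ and $W$. The numerator in the minimum therefore has conditional mean at most $\{W(1-W)/n\}^{1/2}+2/n$. It follows that
$$E\{R_n'I(\Omega_L)\}\le3c_L\int\min\big[1,\{nS_Y(1-S_Y)\}^{-1/2}\big]\,dF_T . \tag{A.8}$$
This tends to zero by dominated convergence, which proves (a).

*Step 3: upper bounds.* Let $q>0$, and fix $t_0$ with $F_T(t_0)>0$ and $S_C(t_0)\le q$. For $t>t_0$, Lemma A.2(iii) applies to every member of $\mathcal F$, with $I=[q,1-F_T(t_0)/2]$. Put
$$\zeta=S_C^{-d},\qquad Q(r)=\int_{t_0}^\infty\zeta^{r-1}\,dF_T .$$
By (2.2), $Q(r)<\infty$ if and only if $E(\Delta W^{-dr})<\infty$.

Let $0<s\le1/2$ and $r=1/(1-s)$, and suppose that $Q(r)<\infty$. Using tildes for quantities computed under $\tilde F_T$, we have, uniformly over $\mathcal F$,
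$$\tilde E(\Delta\tilde W^{-d})\lesssim1,\qquad\tilde E\tilde Z^r\lesssim\int_0^1\frac{da}{K_1\{a,S_C(t_0)\}}+Q(r)<\infty .$$
Since $\tilde S_Y\ge qS_C$, $1-\tilde S_Y\ge\tilde F_T$ and $s\le d(r-1)$, we also have
$$\int\{\tilde S_Y(1-\tilde S_Y)\}^{-s}d\tilde F_T\le\int(qS_C)^{-s}dF_T+\int\tilde F_T^{-s}d\tilde F_T\lesssim1+Q(r).$$
By (A.5)–(A.8), $\hat p_n$ attains the rate $n^{-s}$. If $s<s^*=1-d/\beta$, then $dr<\beta$, so $Q(r)<\infty$. By Lemma A.1, $Q(2)<\infty$ is equivalent to the condition on $N_n$ in (b). This proves the positive claims in (b) and (c).

*Step 4: lower bounds.* We use Le Cam's two-point method [6]. Suppose that $n^{-s}$ is attainable, with $s$ and $r$ as above. If $F_T$ has no mass beyond $t_0$, then $Q\equiv0$ and there is nothing to prove. Otherwise, for $B\ge1$, put
$$\zeta_B(t)=\min\{\zeta(t),B\}I(t>t_0),\qquad V=\int\zeta_B\,dF_T\in(0,B],$$
$$n=\lceil B^2/V\rceil\ge B,\qquad\varepsilon=c\,(nV)^{-1/2},$$
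where $0<c\le1/2$. Then $\varepsilon B\le1/2$, so $d\tilde F_T=(1-\varepsilon\zeta_B)\,dF_T$ defines a member of $\mathcal F$, with $p-\tilde p=c(V/n)^{1/2}$.

We have $\tilde S_T-S_T=\varepsilon H$, where $H(t)=\int_0^t\zeta_B\,dF_T$. Since $H\le V$ and $H\le\zeta$, we have $H^2\le V\zeta$. The likelihood ratio of one observation equals one for $t\le t_0$. For $t>t_0$, (2.1) and Lemma A.2(iii) show that it differs from one by $O\{\varepsilon(\zeta_B+H)\}$ if $\Delta=1$, and by $O(\varepsilon HS_C^{d-1})$ if $\Delta=0$. The chi-squared divergence therefore satisfies
$$\chi^2\lesssim\varepsilon^2\Big\{\int\frac{\zeta_B^2+H^2}{\zeta}\,dF_T+\int H^2S_C^{2d-2}\,dF_C\Big\}\le\varepsilon^2V\Big(2+\frac1{d-1}\Big)\lesssim\frac{c^2}n .$$

Choose $c$, independently of $B$, so that $(1+\chi^2)^n\le2$. The two laws of the sample are then within total variation distance $1/2$. Under one of them, any estimator has error at least $(p-\tilde p)/2$ with probability at least $1/4$. Attainability thus forces $(V/n)^{1/2}\lesssim n^{-s}$ for large $B$. Since $n\le2B^2/V$, this yields
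$$V\lesssim B^{2-r}.$$
If $s=1/2$, letting $B\to\infty$ gives $Q(2)<\infty$, which completes (b). If $s<1/2$, the $F_T$-measure of $\{t>t_0:\zeta(t)>B\}$ is at most $V/B\lesssim B^{1-r}$. Hence $Q(r')<\infty$ for all $r'<r$. So $\beta\ge dr$, that is $s\le s^*$, which completes (c). $\square$

**Proof of Proposition 5.1.** Only large $t$ matters for the convergence of (2.2). Let $\beta_0$ be the claimed value of $\beta$, and take $g(w)=w^{-r}$.

In (a), put $x=-\log S_T$ and $y=-\log S_C$. Eventually $y\ge x$, so $K\asymp e^{-y}$ and, by (A.1), $K_1\asymp e^{d(x-y)}$. With respect to $dx$, the integrand in (2.2) is
$$\asymp\exp\{(r-d)y+(d-1)x\}=\exp[\{r-\beta_0+o(1)\}y].$$

In (b), put $S_T=\bar\Phi(x)$ and $S_C=\bar\Phi(y)$. Then $x/y\to\sqrt\lambda$, so eventually $0<x<\theta y$, which implies $S_C/2\le K\le S_C$. The integrand with respect to $dx$ is
$$K^{-r}f_y(x)=\exp[\{r-\beta_0+o(1)\}y^2/2],$$
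because $\lambda+(1-\theta\sqrt\lambda)^2/(1-\theta^2)=\beta_0$. In both cases the integral converges for $r<\beta_0$ and diverges for $r>\beta_0$.

In (c), $S_T$ eventually stays in a compact subset of $(0,1)$. There (A.2) gives $K_1/K\asymp\sqrt{1-\log S_C}$, and the claim follows from (2.2) with $g(w)=1/w$. $\square$
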